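# Regression over Sensing Actions in Single-Precondition Domains: Tight Bounds on Partial States and Plan Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuan, Baral and Son regress over a sensing action by taking the union of the partial states needed after its outcomes. We determine the cost of this union in STRIPS domains whose non-sensing actions have at most one precondition, where classical regression never enlarges a subgoal. Fix $g\ge2$ and $d$. Consider problems with $n$ fluents, $g$ goal literals, and $d$ sensing actions that each have one precondition and sense one fluent. We show that in the worst case regression needs partial states of exactly $w=(g-1)2^d+1$ literals, and that both the number of partial states it needs and the length of a shortest plan are $\Theta(n^w)$. We also find the exact exponent for sensing actions with $q\ge1$ preconditions and $k$ sensed fluents, provided $g\ge2k$. For $w\ge3$, the Strong Exponential Time Hypothesis rules out deciding plan existence in time $O(n^{w-\varepsilon})$. When the number of sensing actions is not fixed, plan existence in these domains is PSPACE-complete with two goal literals. We classify its complexity for all fixed bounds on the number of goals and of sensing preconditions.

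## 1. Introduction and Motivation

### 1.1 Introduction and Motivation

A regression planner works backward from the goal and records only the literals that the rest of the plan needs. For a STRIPS action, it removes from the current subgoal the literals that the action achieves and inserts the action's preconditions. The method is efficient when subgoals stay small.

There is a classical setting in which they are guaranteed to. If each action has at most one precondition, a regression step removes at least one literal and inserts at most one. A goal of $g$ literals over $n$ fluents then yields only $O(n^g)$ subgoals. This is one of the tractable cases of Bylander [1994].

Tuan, Baral and Son [2004; 2006] extend regression to sensing actions and prove the extension sound and complete. Their subgoals, called partial states, are still sets of literals. Regression over a sensing action takes one partial state for each outcome and forms their union, omitting the sensed fluents and adding the precondition. Such a step can enlarge a subgoal. One may ask whether a more careful regression function, or a different algorithm, could avoid this growth.

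*In this paper we determine the growth in Bylander's setting and show that it is unavoidable.* Each additional sensing action can roughly square the length of a shortest plan, although it reveals only one bit. In our examples, almost all of this work has to be done before anything is sensed.

Our contributions, all for domains whose non-sensing actions have at most one precondition, are as follows.

- We find the exact exponent for $g$ goal literals and $d$ sensing actions, each with at most $q\ge1$ preconditions and at most $k$ sensed fluents, where $g\ge2k$. It is $w_d$, where $w_0=g$ and $w_{j+1}=2^k(w_j-k)+q$. For fixed parameters, the worst case requires partial states of $w_d$ literals, $\Theta(n^{w_d})$ partial states, and plans of length $\Theta(n^{w_d})$.
- For such problems with $O(n)$ actions, we decide plan existence in time $O(n^{w_d+1})$. If $w_d\ge3$, time $O(n^{w_d-\varepsilon})$ is impossible under the Strong Exponential Time Hypothesis.
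- We prove PSPACE-completeness with two goal literals, even with logarithmically many unknown fluents, or alternatively with two effects per action.
- We classify plan existence for every fixed $g\ge1$ and $q\ge0$ when sensing is otherwise unrestricted. It is polynomial if $g+q\le2$, and otherwise coNP-complete or PSPACE-complete.

### 1.2 Related Work

The closest work is that of Tuan et al. [2004; 2006], which establishes correctness of the regression function, and that of Bylander [1994], which has no sensing. Bylander also shows that planning with one precondition is PSPACE-complete when the goal is unbounded. Our main construction uses sensing to make a small goal behave like a large one. Without sensing, the case of one precondition and one effect is NP-hard, and Edelkamp et al. [2026] leave its exact complexity open. We show that it is PSPACE-complete with sensing.

Baral et al. [2000] and Rintanen [2004] give complexity results for planning with sensing in languages without our restriction on preconditions. Lang and Zanuttini [2013] compare the succinctness of plan representations, and Bäckström and Jonsson [2017] prove explicit time bounds for classical planning. Regression over subgoals of bounded size underlies the heuristics of Haslum and Geffner [2000]. Muise et al. [2014] use regression to build compact contingent plans.

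We borrow three ideas. Replacing a test by deletions that are fatal when the test fails follows Bylander's treatment of one-precondition planning. Our counter is a variant of familiar chain constructions for long plans (e.g., [Bäckström and Nebel 1995]). Our time lower bound splits the variables of a formula into groups, as in [Pătraşcu and Williams 2010].

## 2. Background: Progression and Regression for a STRIPS-like Language

### 2.1 Action and Plan Representation

We use the language of [Tuan et al. 2004], writing both approximate states (a-states) and partial states (p-states) as consistent sets of literals. A fluent is *unknown* in a state that does not mention it. An *assignment* to a set $X$ of fluents consists of one literal for each member of $X$.

A planning problem $P=\langle A,O,I,G\rangle$ has fluents $A$, actions $O$, an initial a-state $I$, and a consistent set $G$ of goal literals. We write $n=|A|$. An action $a$ is executable in $\sigma$ if $Pre_a\subseteq\sigma$, and it then has the following set $\Phi(a,\sigma)$ of outcomes.

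- A *non-sensing action* has a consistent set $\mathit{Eff}_a$ of effects, made up of the fluents it adds and the negations of those it deletes. Its only outcome is obtained from $\sigma$ by inserting $\mathit{Eff}_a$ and removing the opposite literals.
- A *sensing action* has a set $Sens_a$ of fluents not mentioned in $Pre_a$. Its outcomes are the states $\sigma\cup\eta$, where $\eta$ is an assignment to the members of $Sens_a$ unknown in $\sigma$.

This is the 0-approximation of Son and Baral [2001]. For the present language it admits the same plans as the full semantics [Tuan et al. 2006, Proposition 2.9], so our lower bounds are not caused by the approximation.

A *solution tree* for $\sigma$ is a finite tree of a-states with root $\sigma$. Each inner node is labelled by an executable action and has its outcomes as children, and each leaf contains $G$. If such a tree exists, $\sigma$ is *solvable*. Executing a conditional plan that solves $P$ produces a solution tree for $I$, and every such tree can be written as a conditional plan. The *length* of the plan is the largest number of actions on a branch.

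We use two simple facts. First, every consistent superset of a solvable state is solvable, by induction on the tree. Second, a known fluent never becomes unknown. We may therefore *reduce* a tree by deleting the sensing steps that sense no unknown fluent, after which each sensing action occurs at most once per branch.

### 2.2 Regression

The algorithm **Solve** of Tuan et al. stores $G$ and derives further p-states by two rules, its Steps 4.1 and 4.2. In our notation they are as follows.

**(N)** Let $\delta$ be stored. Let $a$ be a non-sensing action such that $\mathit{Eff}_a\cap\delta\neq\emptyset$ and $\delta\cup \mathit{Eff}_a$ is consistent. Store
$$\delta'=(\delta\setminus \mathit{Eff}_a)\cup Pre_a$$
if it is consistent.

**(S)** Let $a$ be a sensing action, let $\emptyset\ne X\subseteq Sens_a$, and let $\varphi$ be a set of literals not mentioning $X$. For each assignment $\eta$ to $X$, choose a stored $\delta_\eta$ such that $\delta_\eta\cup\eta\cup\varphi$ is consistent and mentions all of $Sens_a$. The same p-state may serve several outcomes. Store
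$$\delta'=Pre_a\cup\varphi\cup\bigcup_\eta(\delta_\eta\setminus\eta)$$
if it is consistent.

A *run* is a sequence of distinct p-states obtained in this way. It is *successful* if one of them is a subset of $I$.

Both rules are *sound*: in any $\sigma\supseteq\delta'$ the action is executable, and each outcome contains one of the premises. Hence every stored p-state is solvable, and a successful run with $t$ p-states yields a plan of length less than $t$.

**Example 1 (Paying the Fare).** We vary the Evanston domain of Weld et al. [1998]. The goal is {arrived, paid}. The action check-traffic has precondition radio and senses traffic-bad. The other actions are:

| Action | Pre | Add | Del |
|---|---|---|---|
| take-train | traffic-bad | arrived | paid, pass |
| take-tollway | ¬traffic-bad | arrived | paid, ticket |
| show-ticket | ticket | paid | |
| show-pass | pass | paid | |

Rule (N) derives {traffic-bad, ticket} and {¬traffic-bad, pass}. Rule (S) combines them into {radio, ticket, pass}. No proper subset of this p-state is solvable, so two goal literals have become three. □

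## 3. Regression and the Size of Its Partial States

We first define the class of problems and the exponent. We then prove matching upper and lower bounds.

**Definition 3.1 (Single-Precondition Problem).** A problem is *single-precondition* if each non-sensing action has at most one precondition. The class $\mathcal C(g,k,q,d)$ consists of the single-precondition problems with at most $g$ goal literals and at most $d$ sensing actions, each having at most $q$ preconditions and sensing at most $k$ fluents.

**Definition 3.2 (Exponent).** The parameters $(g,k,q,d)$ are *admissible* if $k,q\ge1$, $g\ge2k$ and $d\ge0$. In that case let
$$w_0=g,\qquad w_{j+1}=2^k(w_j-k)+q .$$

The sequence is increasing. For $k=q=1$ it is $w_j=(g-1)2^j+1$, so two goal literals give $2,3,5,9,17,\dots$

### 3.1 Upper Bound Result

A premise of rule (S) that mentions few sensed fluents has more room for other literals, but it also serves more outcomes. The next lemma balances the two effects.

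**Lemma 3.3 (Irredundant Covers).** *Let $|X|=x\ge1$. Let $T_1,\dots,T_t$ be consistent sets of literals over $X$ such that every assignment to $X$ contains one of them, and such that this fails if any $T_i$ is dropped. If $w\ge2x$, then*
$$\sum_{i=1}^t(w-|T_i|)\le2^x(w-x).$$

**Proof:** In Appendix.

The condition on $w$ cannot be dropped. The six edges of the 3-cube that meet two opposite vertices form an irredundant cover, and for $w=4$ their sum is $12>8$.

**Theorem 3.4 (Upper Bound).** *Let the parameters be admissible and let $P\in\mathcal C(g,k,q,d)$ have a solution. Then **Solve** has a successful run in which every p-state has at most $w_d$ literals. This run has at most $(2n+1)^{w_d}$ p-states, and it yields a plan of smaller length than that.*

**Proof:** In Appendix.

The proof also covers any number of sensing actions, provided some solution uses at most $d$ of them on each branch.

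### 3.2 Lower Bound Result

Large p-states alone do not force long plans, since their literals might be achievable one at a time, or after sensing. We must make $w_d$ interacting conditions hold together before the first observation. We describe these conditions by the following device.

**Definition 3.5 (Token System).** A *token system* with $w$ tokens has disjoint finite sets $Q_1,\dots,Q_w$ of *positions*. Token $i$ has a start position in $Q_i$ and a set $F_i\subseteq Q_i$ of final positions.

A *move* specifies a token $i$, distinct positions $s,s'\in Q_i$, and a set $S_t\subseteq Q_t$ for each $t\ne i$. It is *legal* if token $i$ is at $s$ and each other token $t$ is in $S_t$, and it takes token $i$ to $s'$. A *solution* is a sequence of legal moves that leads from the start to a configuration in which all positions are final.

Given admissible parameters and a token system $\mathcal T$ with $w_d$ tokens, we construct a problem $P(\mathcal T)$. Put $v_j=w_{d-j}$, so that
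$$v_0=w_d,\qquad v_d=g,\qquad v_{j-1}=q+2^k(v_j-k).$$

**Fluents.** There are three kinds.

- Each position of $\mathcal T$ is a fluent.
- For $1\le j\le d$ there is a flag $u_j$ and a set $Z_j$ of $k$ fluents. We list the assignments to $Z_j$ as $\eta_{j,b}$, for $0\le b<2^k$.
- The *registers* are arranged in stages $R_0,H_1,R_1,\dots,H_d,R_d$, in this order. Here $R_j=\{r(j,i):1\le i\le v_j\}$, and $H_j$ is the union of the *banks* $H_{j,b}=\{h(j,b,i):1\le i\le v_j\}$, for $0\le b<2^k$.

Initially the start positions are true, the members of each $Z_j$ are unknown, and all other fluents are false. The goal is $R_d$. We call a set of registers *full* when all its members are true.

Each register of a bank has a *source*:
$$src(j,b,i)=\begin{cases}\text{the $i$th literal of }\eta_{j,b}&\text{if } i\le k,\\ r\big(j-1,\;q+1+b+2^k(i-k-1)\big)&\text{if } i>k.\end{cases}$$
Thus each $r(j-1,x)$ with $x>q$ is the source of exactly one register of $H_j$.

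**Actions.** For $1\le j\le d$, the action $sense(j)$ senses $Z_j$ and has precondition $\{u_j\}\cup\{r(j-1,x):2\le x\le q\}$. The non-sensing actions are as follows.

| Action | Pre | Add | Del |
|---|---|---|---|
| one for each move of $\mathcal T$ | $s$ | $s'$ | $s$; $Q_t\setminus S_t$ for all $t\ne i$; all registers |
| $copy(i,s)$, for $s\in F_i$ | $s$ | $r(0,i)$ | |
| $lock(j)$ | $r(j-1,1)$ | $u_j$ | all positions; all registers outside $R_{j-1}$ |
| $load(j,b,i)$ | $src(j,b,i)$ | $h(j,b,i)$ | $H_j\setminus H_{j,b}$; all stages after $H_j$ |
| $pass(j,b,i)$ | $h(j,b,i)$ | $r(j,i)$ | |

The agent must lock $R_{j-1}$ before it learns which part of $R_{j-1}$ it will need. The difficulty is that earlier observations remain available, and they can refill some registers after the lock. The sources are arranged so that any such attempt destroys, for every bank, a register that cannot be refilled.

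**Example 2 (Paying the Fare, cont'd).** Let $g=2$ and $k=q=d=1$, with $Z_1=\{z\}$. The two banks have sources $(z,r(0,2))$ and $(\neg z,r(0,3))$. The registers $r(0,1)$, $r(0,2)$ and $r(0,3)$ play the roles of the radio, the ticket and the pass. The lock prevents the agent from obtaining a ticket or a pass after hearing the traffic report. □

**Lemma 3.6 (Simulation).** *The problem $P(\mathcal T)$ belongs to $\mathcal C(g,k,q,d)$, and it has a solution if $\mathcal T$ has one. Conversely, in every solution tree for $P(\mathcal T)$, the moves executed before the first lock action (all moves, if $d=0$) form a solution of $\mathcal T$ and precede every sensing action.*

**Proof:** In Appendix.

**Theorem 3.7 (Lower Bound).** *Fix admissible parameters. For all sufficiently large $n$ there is a solvable problem in $\mathcal C(g,k,q,d)$ with $n$ fluents and $O(n)$ actions such that:*

1. *every solution executes $\Omega(n^{w_d})$ actions before it senses anything;*
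2. *every successful run of **Solve** has $\Omega(n^{w_d})$ p-states; and*
3. *every successful run has a p-state with at least $w_d$ literals.*

**Proof:** In Appendix.

Items 2 and 3 use only the soundness property of Section 2.2. They therefore hold for every regression function on p-states that has this property.

## 4. Conditional Planning in Single-Precondition Domains

We now turn from regression to arbitrary algorithms. We first keep the parameters fixed.

**Proposition 4.1 (Running Time).** *For fixed admissible parameters, plan existence in $\mathcal C(g,k,q,d)$ can be decided in time $O(|O|\,n^{w_d})$.*

**Proof:** In Appendix.

The Strong Exponential Time Hypothesis (SETH) states that there is no $\varepsilon>0$ such that, for every $r$, satisfiability of $r$-CNF formulas with $V$ variables can be decided in time $O(2^{(1-\varepsilon)V})$ [Impagliazzo and Paturi 2001].

**Theorem 4.2 (Time Lower Bound).** *Fix admissible parameters with $w_d\ge3$, and let $\varepsilon>0$. Under SETH, plan existence in $\mathcal C(g,k,q,d)$ cannot be decided in time $O(n^{w_d-\varepsilon})$, even for problems with $O(n)$ actions.*

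**Proof:** In Appendix.

Under these assumptions, the best exponent for problems with $O(n)$ actions lies between $w_d$ and $w_d+1$. We next let the amount of sensing grow with the input.

**Theorem 4.3 (Hard Cases).** *Plan existence is PSPACE-complete for problems in which every action, sensing or not, has at most one precondition. This holds under any one of the following further restrictions:*

- *(a) there are two goal literals, each sensing action senses one fluent, and there are at most $\log_2n$ sensing actions and at most $\log_2 n$ unknown fluents;*
- *(b) there are three goal literals and a single sensing action, which may sense many fluents;*
- *(c) there are two goal literals, each sensing action senses one fluent, and each non-sensing action has at most two effects;*
- *(d) each sensing action senses one fluent and each non-sensing action has one effect, the goal being unbounded.*

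**Proof:** In Appendix.

**Theorem 4.4 (Classification).** *Fix $g\ge1$ and $q\ge0$. Consider single-precondition problems with at most $g$ goal literals and at most $q$ preconditions per sensing action, with no other restriction on sensing. Plan existence has the following complexity.*

| | $q=0$ | $q=1$ | $q\ge2$ |
|---|---|---|---|
| $g=1$ | in P | in P | PSPACE-complete |
| $g=2$ | in P | PSPACE-complete | PSPACE-complete |
| $g\ge3$ | coNP-complete | PSPACE-complete | PSPACE-complete |

**Proof:** In Appendix.

The row $g=2$ has a simple explanation. Sensing one fluent without a precondition acts like resolution, which turns two sets of two literals into a set of at most two. A precondition adds a third literal, and further steps compound the growth.

## 5. Conclusion and Future Work

We have shown that, in single-precondition domains with admissible parameters, the growth caused by the sensing rule of Tuan et al. is exactly what the worst-case problems require. With logarithmically many sensing actions, Bylander's tractable class becomes PSPACE-complete.

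Three questions remain. We have not determined the exact exponent when $g<2k$. Our time bounds differ by one in the exponent. Finally, we do not know the complexity when every action has one precondition, every non-sensing action has one effect, and the goal has a fixed number $g\ge2$ of literals.

## APPENDIX

**Proof of Lemma 3.3.** By irredundancy, for each $i$ there is an assignment $p_i$ that contains $T_i$ and no other $T_j$. These $t$ assignments are distinct.

Flip in $p_i$ one of the $x-|T_i|$ fluents that $T_i$ does not mention. The result contains $T_i$ and differs from $p_i$, so it is none of $p_1,\dots,p_t$. Each of the other $2^x-t$ assignments has $x$ neighbours, so it arises in this way at most $x$ times. Hence
$$\sum_i(x-|T_i|)\le x(2^x-t)\le(w-x)(2^x-t).$$
Adding $t(w-x)$ to both sides proves the lemma. □

**Proof of Theorem 3.4.** Let $D$ be the set of p-states derivable from $G$ without ever exceeding $w_d$ literals. Take a reduced solution tree for $I$. We prove the following claim by induction from the leaves.

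*If the subtree at a node $\sigma$ has at most $j\le d$ sensing actions on each branch, then some $\delta\in D$ satisfies $\delta\subseteq\sigma$ and $|\delta|\le w_j$.*

*Leaf.* Take $\delta=G$.

*Non-sensing action $a$.* Let $\sigma'$ be the child and let $\delta\subseteq\sigma'$ be given by induction. If $\mathit{Eff}_a\cap\delta=\emptyset$, then $\delta\subseteq\sigma$ and we keep $\delta$. Otherwise $\delta\cup \mathit{Eff}_a\subseteq\sigma'$ and $\delta'=(\delta\setminus \mathit{Eff}_a)\cup Pre_a\subseteq\sigma$. Both sets are therefore consistent, and (N) applies. Since $|Pre_a|\le1$, we have $|\delta'|\le|\delta|$.

*Sensing action $a$.* Let $X$ be the set of members of $Sens_a$ unknown in $\sigma$, and put $x=|X|\ge1$ and $w=w_{j-1}$. Let $\varphi$ consist of the literals of $\sigma$ over $Sens_a$, so that $|\varphi|\le k-x$.

By induction, each child $\sigma\cup\eta$ contains a member of $D$ of size at most $w$. From these choose a minimal family $\delta_1,\dots,\delta_t$ such that each child contains one of them. Let $T_i$ be the part of $\delta_i$ over $X$. Since $\delta_i\setminus T_i\subseteq\sigma$, we have $\delta_i\subseteq\sigma\cup\eta$ exactly when $T_i\subseteq\eta$. Thus the $T_i$ satisfy the hypothesis of Lemma 3.3, and $w\ge g\ge2x$.

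Rule (S), applied with these premises and with $\varphi$, gives $\delta'\subseteq\sigma$ such that
$$|\delta'|\le q+(k-x)+f(x),\qquad\text{where } f(x)=2^x(w-x).$$
For $1\le y<k$ we have $f(y+1)-f(y)=2^y(w-y-2)\ge1$, because $w-y-2\ge k-1\ge1$. Hence $|\delta'|\le q+f(k)=w_j$. This proves the claim.

At the root the claim gives a successful run. There are at most $(2n+1)^{w_d}$ sets of at most $w_d$ literals, and the length bound follows from soundness. □

The proof of Lemma 3.6 uses two observations and a lemma about a solution tree for $P(\mathcal T)$.

**Observation A.1.** *On every branch, the actions $lock(1)$, $sense(1)$, …, $lock(d)$, $sense(d)$ all occur, and their first occurrences are in this order.*

Indeed, for $j\ge1$ the register $r(j,1)$ can be added only from some $h(j,b,1)$. That register needs a literal over $Z_j$, and only $sense(j)$ supplies one. In turn $sense(j)$ needs $u_j$, which only $lock(j)$ adds, and $lock(j)$ needs $r(j-1,1)$. The goal contains $r(d,1)$.

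It follows that the tree branches only at the first occurrences of the sensing actions.

**Observation A.2.** *If $j\ge1$ and $R_j$ is full at some node, then some bank $H_{j,b}$ was full at an earlier node.*

Indeed, consider the last action $load(j,b,\cdot)$ before that node. One exists, since otherwise no $pass(j,\cdot,\cdot)$ would have been executable. It leaves $R_j$ and all the other banks of $H_j$ false, and no member of $H_j$ is added afterwards. Each $r(j,i)$ was therefore added from $h(j,b,i)$, which was already true just after this load.

**Lemma A.3 (Missing Register).** *Let $\nu$ be a node at which $lock(j)$ is executed for the first time. If $R_{j-1}$ is not full at $\nu$, then the next $sense(j)$ has an outcome such that $R_j$ is never full on any branch through that outcome.*

**Proof.** Call a register *scarce* if its last index is at least $2k$. Every bank contains a scarce register, since $v_j\ge g\ge2k$. The source of a scarce register of a bank is again a scarce register, because $i\ge2k$ implies $i>k$ and
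$$q+1+b+2^k(i-k-1)\ge2+2^k(k-1)\ge2k .$$

Let $U$ consist of all positions and all scarce registers in stages before $R_{j-1}$. The action $lock(j)$ makes every member of $U$ false. Every action that adds a member of $U$, or a scarce member of $R_{j-1}$, has its precondition in $U$. So after this lock, $U$ stays false and no scarce member of $R_{j-1}$ is ever added.

Call a later execution of $load(j-1,\cdot,\cdot)$ a *restart*. There are no restarts if $j=1$. We have two facts.

(i) *Between the lock and the first restart, no member of $R_{j-1}$ is added.* For $j=1$ this holds because the positions stay false. For $j>1$ it holds because the lock makes $H_{j-1}$ false and only a restart can add to $H_{j-1}$.

(ii) *From the first restart on, no bank of $H_j$ is full.* The restart deletes $R_{j-1}$ and $H_j$. The scarce members of $R_{j-1}$ then stay false, and hence so do the scarce members of $H_j$.

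Let $r(j-1,x)$ be false at $\nu$. Since $lock(j)$ is executable, $x\ge2$. If $x>q$, let $(b,i)$ be the pair with $src(j,b,i)=r(j-1,x)$. If $x\le q$, let $b=0$. Choose the outcome $\eta_{j,b}$.

No action changes $Z_j$. For $b'\ne b$, one of the first $k$ sources of $H_{j,b'}$ therefore never holds, and that bank is never full. The bank $H_{j,b}$ is not full before $sense(j)$, since $h(j,b,1)$ is false until then. For later times there are two cases.

- If $x\le q$, then $sense(j)$ requires $r(j-1,x)$. By (i) it comes after a restart, so (ii) applies.
- If $x>q$, then the lock makes $h(j,b,i)$ false. By (i) it stays false until the first restart, if there is one, and from then on (ii) applies.

Thus no bank of $H_j$ is ever full, and Observation A.2 completes the proof. □

**Proof of Lemma 3.6.** Membership in $\mathcal C(g,k,q,d)$ is immediate from the construction.

Suppose that $\mathcal T$ has a solution. Execute its moves and fill $R_0$ by copy actions. Then, for $j=1,\dots,d$, execute $lock(j)$ and $sense(j)$. On outcome $\eta_{j,b}$, execute $load(j,b,i)$ for all $i$ and then $pass(j,b,i)$ for all $i$. Round $j$ deletes no member of $R_{j-1}$, so all these actions are executable, and the round fills $R_j$. The last round achieves the goal.

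Conversely, take a solution tree. If $d\ge1$, we claim that $R_0$ is full at the first $lock(1)$. Otherwise Lemma A.3 gives an outcome of $sense(1)$ below which $R_1$ is never full. If $d\ge2$, then in particular $R_1$ is not full at the first $lock(2)$, and the lemma applies again. Continuing, we obtain a branch on which $R_d$ is never full, a contradiction. If $d=0$, then $R_0$ is full at the only leaf.

In either case, consider the actions executed before this node. By Observation A.1 they include no lock and no sensing action, so only moves change the positions. Each $Q_i$ has at most one true member at any time, and once it has none it never regains one.

Every move deletes $R_0$. Hence some $copy(i,s)$ was executed after the last move, for each $i$. So every token has a true final position after the last move. It follows that no move deleted the true position of another token, which means that every move was legal. □

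**Proof of Theorem 3.7.** Put $w=w_d$ and let $m\ge3$. Give each of $w$ tokens its own path of positions $0,\dots,m-1$, starting at $0$. Token 1 may cross any edge in either direction. A token $i\ge2$ may cross the edge $\{s,s+1\}$, in either direction, only when token $i-1$ is at $0$ (for even $s$) or at $m-1$ (for odd $s$). The only final position of token $w$ is $m-1$. All positions of the other tokens are final.

By induction on $i$, from any configuration token $i$ can be brought to any position by moving only tokens $1,\dots,i$. So this system $\mathcal T$ has a solution.

We claim that any legal sequence that takes token $i$ from one end of its path to the other has at least $(m-2)^i$ moves. This is clear for $i=1$. For $i\ge2$, consider the first crossing of each of the $m-1$ edges. Between two consecutive such crossings, token $i-1$ must travel from one end to the other. These $m-2$ intervals are disjoint, and the claim follows by induction.

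The problem $P(\mathcal T)$ has $wm+O(1)$ fluents and $O(m)$ actions. Choose $m$ as large as possible and add unused fluents to reach exactly $n$. Lemma 3.6 and the claim give item 1. Item 2 follows from soundness. Item 3 follows because only $O(n^{w-1})$ p-states have fewer than $w$ literals. □

**Proof of Proposition 4.1.** Among the consistent sets of at most $w_d$ literals, let $K$ be the least family that

- contains $G$;
- is closed under (N) and under supersets; and
- contains $\delta$ whenever some sensing action $a$ is executable in $\delta$ and each member of $\Phi(a,\delta)$ has a subset in $K$.

Every member of $K$ is solvable. The last condition covers rule (S), so $K$ contains the set $D$ from the proof of Theorem 3.4. Hence $P$ has a solution exactly when some member of $K$ is a subset of $I$.

There are $O(|O|\,n^{w_d})$ instances of these conditions, and each involves a constant number of sets. Whenever a set enters $K$, we re-examine the instances in which it is a premise. On a random-access machine this takes constant total time per instance. □

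**Proof of Theorem 4.2.** Put $w=w_d$ and assume, without loss of generality, that $\varepsilon\le1/2$. Given an $r$-CNF formula with $V$ variables and $M$ clauses, split the variables into $w$ groups of size at most $\lceil V/w\rceil$.

Token $i$ has a start position and positions $(\alpha,j)$, where $\alpha$ assigns values to group $i$ and $0\le j\le M$ is a *level*. The positions at level $M$ are final. The moves are as follows.

- Each token may move from its start to any $(\alpha,0)$.
- A token $i\ge2$ may always move from $(\alpha,j-1)$ to $(\alpha,j)$.
- Token 1 may move from $(\alpha,j-1)$ to $(\alpha,j)$ if all tokens are at level $j-1$ and the assignment of some token satisfies clause $j$. This is expressed by at most $w$ moves, one for each choice of the satisfying token.

A token never changes its assignment, so a solution yields a satisfying assignment. Conversely, given a satisfying assignment, we advance the tokens level by level, with token 1 first.

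By Lemma 3.6, $P(\mathcal T)$ is solvable exactly when the formula is satisfiable. It has $n=O(M2^{V/w})$ fluents and $O(n)$ actions, and it can be written in time $n^{2+o(1)}$. Since $w-\varepsilon>2$, the supposed algorithm would decide satisfiability in time $2^{(1-\varepsilon/w)V}M^{O(1)}$. As $M=O(V^r)$, this contradicts SETH. □

**Proof of Theorem 4.3.** We first show membership in PSPACE for all problems of Section 2. A state is solvable exactly when some sequence of non-sensing actions leads from it to a state that either

- contains $G$, or
- admits a sensing action that senses an unknown fluent and has only solvable outcomes.

We guess the sequence one step at a time and check the outcomes recursively, one after another. Each recursive call has fewer unknown fluents, so the depth is at most $n$. This uses nondeterministic polynomial space, and Savitch's theorem applies.

For (a) and (b) we use the fact that classical STRIPS plan existence is PSPACE-complete when each action has one effect and any number of preconditions [Bylander 1994]. Such a problem is a token system with one two-position token per fluent. An action with effect $\ell$ becomes a move from $\neg\ell$ to $\ell$, after discarding actions that require their own effect. The preconditions give the sets $S_t$, and the goal gives the sets $F_i$. We may add tokens that have a single, final position.

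*(a)* Take $g=2$ and $k=q=1$. Choose the least $d$ such that $w_d=2^d+1$ is at least the number of tokens, and add tokens to reach $w_d$. The problem $P(\mathcal T)$ has $O(2^d)$ registers, so its size is polynomial. It has $d$ sensing actions and $d$ unknown fluents, and $n\ge2^d$. Lemma 3.6 completes the reduction.

*(b)* Let $\mathcal T$ have $t+2$ tokens, with $t\ge1$. Use the construction with the stages $R_0,H_1,R_1$ only, where $|R_0|=t+2$ and $|R_1|=3$. The action $sense(1)$ requires $u_1$ and senses $z_1,\dots,z_t$. There are now $t+1$ banks, with the following sources:

- bank $0$ has $z_1,\ z_1,\ r(0,2)$;
- bank $b$, for $0<b<t$, has $\neg z_b,\ z_{b+1},\ r(0,b+2)$;
- bank $t$ has $\neg z_t,\ \neg z_t,\ r(0,t+2)$.

Every outcome satisfies the first two sources of some bank: let $b$ be the number of false values before the first true one, or $t$ if all are false. So a solution of $\mathcal T$ gives a plan as before.

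Conversely, suppose that $r(0,b+2)$ is false at the first lock. It then stays false, since no position is true again. The outcome that makes exactly $z_1,\dots,z_b$ false contradicts a source of every bank other than $b$. On that outcome no bank is ever full, and by Observation A.2 the goal is not reached. Hence $R_0$ is full at the first lock, and we obtain a solution of $\mathcal T$ as in Lemma 3.6.

*(c)* We reduce from the truth of a quantified Boolean formula with variables $x_1,\dots,x_V$, in quantifier order, and clauses $C_1,\dots,C_M$.

For each literal $\ell$ over these variables there is a fluent $p_\ell$, initially true. There are fluents $c_1,\dots,c_M$ and $\gamma$, initially false. For each $\ell\in C_j$, an action requires $p_\ell$ and adds $c_j$. For each $j$, an action requires $c_j$ and adds $\gamma$.

The other actions come from an acyclic graph whose vertices are fluents. Initially its start vertex $a_0$ is true and the others are false. An edge is an action that requires its tail, adds its head, and may *erase* (delete) one further fluent. A *sensed fork* is a vertex $a$ with its own unknown fluent $z_a$, sensed by an action with precondition $a$. Its two outgoing edges require $z_a$ and $\neg z_a$, respectively, instead of $a$. The graph has three consecutive parts.

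1. For each $i$, two edges lead from $a_{i-1}$ to $a_i$. One erases $p_{\neg x_i}$ and stands for making $x_i$ true. The other erases $p_{x_i}$ and stands for making it false. The vertex $a_{i-1}$ is a sensed fork exactly when $x_i$ is universal.
2. A path erases $c_1,\dots,c_M$ and then every $p_\ell$.
3. A binary tree of sensed forks has $M$ leaves. From leaf $j$, a path erases every $c_i$ with $i\ne j$, then erases $\gamma$, and ends at a common vertex $e$.

The goal is $\{e,\gamma\}$.

If the formula is true, follow a winning strategy through part 1. In part 2, after the $c_j$ have been erased, add them all from the surviving $p_\ell$. Continue to $e$ through whichever leaf $j$ the outcomes select, and add $\gamma$ from $c_j$.

Now suppose that the formula is false and that a solution tree exists. Along a branch, define the *history* of a true vertex as follows. The history of $a_0$ is empty. For any other vertex, take the edge that first added it and append this edge to the history of its tail. An edge can be executed only after its tail has become true. So a history is a path from $a_0$ whose edges were executed in order.

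We select a branch. When the fork at $a_{i-1}$ is first sensed, its history gives values to $x_1,\dots,x_{i-1}$, and we take the outcome prescribed by a winning universal strategy. The history of $a_V$ then gives an assignment that falsifies some clause $C_j$. In part 3 we take the outcomes that lead to leaf $j$.

At the end of this branch $e$ is true, and we follow its history. No $p_\ell$ is ever added. After part 1, all $p_\ell$ with $\ell\in C_j$ are false, so $c_j$ stays false once part 2 erases it. After part 2 all $p_\ell$ are false, so the other $c_i$ stay false once part 3 erases them. Hence $\gamma$ stays false after its erasure, a contradiction.

*(d)* Take a formula $\exists y_1\forall x_1\cdots\exists y_V\forall x_V\,(C_1\wedge\dots\wedge C_M)$. The fluents $x_i$ are initially unknown. The fluents $y_i$ and a fluent $e$ are false, and fluents $s_i$ and $c_j$ are true. Write $\ell\to\ell'$ for an action with precondition $\ell$ and effect $\ell'$. The actions are:

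- an action with no precondition and effect $\neg s_1$;
- the chain $\neg s_1\to\dots\to\neg s_V\to\neg c_1\to\dots\to\neg c_M\to e$;
- $s_i\to y_i$ and $s_i\to\neg y_i$, for each $i$;
- $\ell\to c_j$, for each $\ell\in C_j$; and
- for each $i$, an action with precondition $\neg s_i$ that senses $x_i$.

The goal is $\{e,c_1,\dots,c_M\}$.

If the formula is true, then for each $i$ in turn set $y_i$ by a winning strategy, make $s_i$ false, and sense $x_i$. Finish the chain and add every $c_j$.

Suppose that the formula is false. The literals of the chain first become true in the order shown, and no $s_i$ is ever added. So $y_1,\dots,y_i$ can no longer change when $x_i$ is sensed. Take the outcome that a fixed winning universal strategy prescribes for these values. Once all $s_i$ are false, some clause $C_j$ is falsified by the $y_i$ and the prescribed values of the $x_i$, and none of its literals holds from then on. Reaching $e$ requires $c_j$ to be false at a later time, and it cannot be added again. So there is no solution. □

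**Proof of Theorem 4.4.** We consider three cases.

*Case $q\ge1$ and $g+q\ge3$.* Membership in PSPACE was shown above, and Theorem 4.3(a) gives hardness for $g\ge2$.

For $g=1$ and $q\ge2$, start from a problem of Theorem 4.3(a) with goal $G$. Add an unknown fluent $z$, a false fluent $\gamma$, and an action with precondition $G$ that senses $z$. Add the actions $z\to\gamma$ and $\neg z\to\gamma$, and take $\{\gamma\}$ as the goal. A solution of the old problem extends to the new one. Conversely, cutting each branch just before the new sensing action first occurs gives a solution of the old problem.

*Case $g=1$ and $q\le1$.* Let $K$ be the least family that contains $G$, is closed under (N), and contains $Pre_a$ whenever $a$ senses a fluent $z$ with $\{z\},\{\neg z\}\in K$. Its members are solvable and have at most one literal, and $K$ is computable in polynomial time.

It remains to show that every solvable $\sigma$ contains a member of $K$. We use induction on a reduced tree. Leaves and non-sensing actions are treated as in Theorem 3.4. At a sensing action $a$, each child $\sigma\cup\eta$ contains a member of $K$. If none of these is a subset of $\sigma$, then every $\eta$ contains a literal whose singleton is in $K$. Some sensed fluent $z$ must then have both $\{z\}$ and $\{\neg z\}$ in $K$, since otherwise some $\eta$ would avoid all such literals. Hence $Pre_a\in K$, and $Pre_a\subseteq\sigma$.

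*Case $q=0$.* Let $Z$ be the set of initially unknown fluents that some action senses. All sensing can be done first, and supersets of solvable states are solvable. So $I$ is solvable exactly when $I\cup\eta$ is solvable for every assignment $\eta$ to $Z$.

A reduced tree for $I\cup\eta$ has no sensing action. By soundness and the non-sensing step in the proof of Theorem 3.4, this state is solvable exactly when it contains a p-state derivable from $G$ by (N). These p-states have at most $g$ literals and can be listed in polynomial time. Plan existence thus reduces to the validity of a DNF formula over $Z$ with at most $g$ literals per term. This is in P for $g\le2$, by 2-SAT, and in coNP for every fixed $g$.

For hardness when $g\ge3$, take a 3-DNF formula. Make its variables unknown fluents, each sensed by an action without preconditions. Use the stages $H_1$ and $R_1$ with their load and pass actions, where $|R_1|=3$. There is one bank per term, whose sources are the term's literals. All registers are initially false, and the goal is $R_1$.

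If the formula is valid, sense every variable and use the bank of a true term. Otherwise, on the branch that agrees with a falsifying assignment, no bank is ever full, and by Observation A.2 the goal is not reached. □
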